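# Distributed Online Submodular Maximization Beyond the Value-Oracle Threshold: A Second-Order Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that 2nd-order submodularity improves the best achievable approximation ratio in multi-agent submodular maximization. Xu and Tzoumas [1] assume this property only to bound the cost of decentralization. With $K$ actions per agent, polynomially many function evaluations cannot guarantee more than $\alpha_K=1-(1-1/K)^K$ for general submodular objectives. For 2nd-order submodular objectives and every $K\ge2$, we give a polynomial-time algorithm with ratio $\alpha_K+\Omega(1/K^2)$. It is online and distributed, uses shared randomness, and needs only the delayed feedback of [1] over a strongly connected network. When only evaluations and communication are counted, the optimal ratio is $\alpha_K+\Theta(1/K)$. For $r$th-order submodular objectives and fixed $K$, the optimal ratio tends to $1$ as $r$ grows.

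## I. Introduction

In target tracking and area monitoring, $n$ agents repeatedly choose one action each, aiming to solve

$$\max_{a_{i,t}\in\mathcal V_i,\ i\in[n]}\ f_t(\{a_{i,t}\}_{i\in[n]}),\qquad t=1,2,\dots,$$

where $f_t$ is monotone, submodular, and unknown in advance. The Distributed Online Greedy (DOG) algorithm [1] handles delayed multi-hop communication. On strongly connected networks and at worst-case curvature, it guarantees the ratio $1/2$, which [1] compares with the limit $1-1/e$ [2].

The objectives in [1] are also *2nd-order submodular*: the overlap between two actions shrinks as other actions are added. This assumption serves to bound the loss caused by agents who cannot hear one another. It plays no role in the guarantee for strongly connected networks. The related work on such networks, and on the limits of approximation, is as follows.

*a) Online submodular optimization.* The ratio $1-1/e$ is achievable from bandit feedback, both centrally [3], [4] and over a network [5].

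*b) Bounded action sets.* With $K$ actions per agent, measured continuous greedy achieves $\alpha_K\triangleq1-(1-1/K)^K$ offline [6]. For any fixed $K\ge2$ and $\epsilon>0$, achieving $\alpha_K+\epsilon$ requires exponentially many value queries, even with unlimited computation [7], [8]. This bound is stated for welfare maximization with $K$ players, whose items correspond to our agents.

*c) Structured objectives.* For coverage functions, semidefinite programming beats $\alpha_2=3/4$ in MAX SAT [9]. Closest to our work, Filmus, Schwartz, and Smal [10] obtain $0.7533$ from value queries when half of the sets may be chosen. They classify the covered elements by how many sets contain them. A 2nd-order submodular function need not have such elements: the function with values $0,2,3,3,3$ on sets of size $0,\dots,4$ is 2nd-order submodular but is not a coverage function. The same condition appears in [11], as second-order supermodularity, in an analysis of greedy welfare maximization under random arrivals.

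We therefore ask: *Does 2nd-order submodularity let the agents achieve a ratio that is impossible for general submodular objectives?*

**Contributions.** It does, for every $K\ge 2$. To our knowledge, no guarantee above $\alpha_K$ was known for this class.

*a) Approximation performance.* Our algorithm achieves $\alpha_K+\Omega(1/K^2)$ in polynomial time (Theorem 1). If arithmetic is free, as in the lower bounds of [7], [8] and the runtime accounting of [1], the optimal gain over $\alpha_K$ is $\Theta(1/K)$ (Theorem 2). Higher orders of submodularity bring the ratio arbitrarily close to $1$ (Theorem 3).

*b) Convergence time.* The agents act simultaneously and broadcast only their actions. At order 2, they converge in polynomially many steps, using at most four evaluations each per step (Section V).

## II. Distributed Online Maximization of Higher-Order Submodular Functions

We use the following notation.

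- The action sets $\mathcal V_1,\dots,\mathcal V_n$ are disjoint and have size $K\ge2$; smaller sets can be padded with actions of no value. Their union is $\mathcal V$.
- A set is *feasible* if it contains at most one action per agent. It is a *joint action* if it contains exactly one.
- $\Delta_af(S)\triangleq f(S\cup\{a\})-f(S)$, and $\Delta_U$ is the composition of $\Delta_a$ over $a\in U$.

**Communication network.** The network is strongly connected, so each action reaches every agent within $d\le n-1$ steps. Unlike [1], we let the agents share a random seed.

**Definition 1 ($r$th-Order Submodular Function; cf. [12]).** A function $f:2^{\mathcal V}\to\mathbb R$ is *$r$th-order submodular* if $f(\emptyset)=0$ and

$$(-1)^{|U|+1}\Delta_Uf(S)\ge0\quad\text{for all disjoint }U,S\text{ with }1\le|U|\le r+1.$$

Order 1 means normalized, non-decreasing, and submodular. Order 2 is exactly the class of [1, Problem 1], by telescoping. Coverage functions have every order.

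**Problem 1.** An adversary fixes $r$th-order submodular functions $f_1,\dots,f_T$, each at most $1$ on feasible sets. At step $t$, the agents simultaneously select a joint action $A_t$. From step $t+d$ on, they can evaluate $f_t$ on subsets of $A_t$. They aim to minimize

$$\operatorname{Reg}^\rho_T\triangleq\rho\max_O\sum_{t=1}^Tf_t(O)-\mathbb E\sum_{t=1}^Tf_t(A_t),$$

where $O$ ranges over joint actions.

**Definition 2 (Optimal Ratios).** Fix $K$ and $r$. A ratio $\rho$ is *attainable* if, for every $\epsilon>0$, some algorithm guarantees $\operatorname{Reg}^\rho_T\le\epsilon T$ with both $T$ and the number of evaluations polynomial in $n$. Let $\rho_r(K)$ be the supremum of the attainable ratios. Let $\bar\rho_r(K)\ge\rho_r(K)$ be the supremum when only $T$ must be polynomial.

An online algorithm yields an offline one: divide $f$ by twice its greedy value, set $f_t=f$, and output $A_t$ for a uniformly random $t$. Hence [7], [8] imply $\rho_1(K)\le\alpha_K$.

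## III. Correlated Online Greedy Algorithm (COG)

COG learns how often small groups of actions should be selected together. We first describe what it needs from an approximation argument, and then the algorithm.

### A. Certificates

Let $\mathcal X\triangleq\{x\in\mathbb R_{\ge0}^{\mathcal V}:\sum_{a\in\mathcal V_i}x_a\le1\ \forall i\}$. We write $R\sim x$ if each agent independently selects its action $a$ with probability $x_a$, and otherwise selects nothing.

Define $G(x)\triangleq\mathbb E f(R)$, as in [3]. This polynomial is affine in each agent's block of coordinates. For a feasible set $U$, its mixed derivative is

$$G_U(x)=\mathbb E\,\Delta_Uf(R_{-U}),\tag{1}$$

where $R_{-U}$ omits the agents that appear in $U$.

Let $\mathcal U_k$ be the family of nonempty feasible sets of size at most $k$, and let $N\triangleq|\mathcal U_k|\le(nK)^k$. We represent a joint action $O$ by $M^O\triangleq(\mathbf 1[U\subseteq O])_{U\in\mathcal U_k}$. A *state space* is a closed convex set $\mathcal M\subseteq[0,1]^{\mathcal U_k}$ that contains every $M^O$.

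**Definition 3 (Certificate).** A *$\rho$-certificate of degree $k$* assigns to each $M\in\mathcal M$ a random point $X_M\in\mathcal X$ and random pairs $(\gamma_U,X_U)\in[-1,1]\times\mathcal X$, $U\in\mathcal U_k$, whose laws do not depend on $f$. For each $f$ in the class, there must be an affine function $C$ on $\mathcal M$, with coefficients $\mathbb E[\gamma_UG_U(X_U)]$, such that

$$C(M^O)\ge\rho f(O)\ \text{ for all }O,\qquad C(M)\le\mathbb E\,G(X_M).\tag{2}$$

A certificate is a feasible linearization in the sense of Quinn and Aggarwal [4], building on [13]. Turning one into an online algorithm is standard. Our contribution is the construction of certificates with $\rho>\alpha_K$.

### B. COG Algorithm

Every agent runs Algorithm 1 with the shared seed, so all agents hold the same state. Odd and even windows use separate learners, which absorbs the delay as in [14].

> **Algorithm 1: Correlated Online Greedy (COG).**
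>
> **Input:** horizon $T$, window length $w\ge d$, and a certificate of degree $k$.
>
> Set $\eta=2^{-k}\sqrt{w/(NT)}$ and choose $M_1,M_2\in\mathcal M$. For each window $j=1,2,\dots$ of $w$ steps:
>
> 1. Draw a uniform step $t_j$ of the window and a uniform $U\in\mathcal U_k$. Draw $(\gamma_U,X_U)$ for the state $M_j$, and then $R\sim X_U$.
> 2. At step $t_j$, play a joint action containing $R_{-U}\cup U$.
> 3. At every other step, draw $X_{M_j}$ and play a joint action containing a sample from it.
> 4. Broadcast and relay the selected actions.
> 5. At step $t_j+d$, compute $\hat g_j=N\gamma_U\,\Delta_Uf_{t_j}(R_{-U})\,e_U$, where $e_U$ is the unit vector of coordinate $U$.
> 6. Let $M_{j+2}$ be the Euclidean projection of $M_j+\eta\hat g_j$ onto $\mathcal M$.

## IV. Approximation Guarantees

All bounds below hold for every curvature. The proofs are in the appendices.

**Theorem 1 (Exceeding the Threshold in Polynomial Time).** There is an absolute constant $c>0$ such that, for every $K\ge2$, COG with the degree-2 certificate of Appendix B runs in time polynomial in $n$ and $K$ per step. For 2nd-order submodular objectives, it guarantees

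$$\mathbb E\sum_{t=1}^Tf_t(A_t)\ge\Big(\alpha_K+\frac c{K^2}\Big)\max_O\sum_{t=1}^Tf_t(O)-8(nK)^3\sqrt{wT}-\frac Tw-w.$$

Offline, this gives a polynomial-time value-oracle algorithm that beats $\alpha_K$ for welfare maximization with $K$ players whose valuations are 2nd-order submodular. Our value of $c$ is tiny, about $10^{-13}$, and we have not optimized it. For general submodular objectives, no positive value is possible.

The proof uses the overlap $-G_{ab}(x)$ of two actions. At order 2, it is non-increasing in $x$, so its values at two corners of a box bound it throughout the box. This gives two ways to gain.

- If the optimal actions overlap one another, the usual continuous greedy bound counts some value twice, and we can subtract it.
- If they do not, a semidefinite relaxation supplies correlations that avoid overlaps. A small Gaussian perturbation with these correlations improves on independent sampling.

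**Theorem 2 (Optimal Gain at Order 2).** For every $K\ge2$,

$$\alpha_K+\frac1{3300K}\ \le\ \rho_2(K)\ \le\ \bar\rho_2(K)\ \le\ 1-e^{-K/(K-1)}\ \le\ \alpha_K+\frac1K.$$

Thus the limit $1-1/e$ quoted in [1] remains valid for 2nd-order submodular objectives when $K$ is unbounded.

**Theorem 3 (Higher Orders).** For all $K,r\ge2$,

$$\rho_r(K)\ge1-O\Big(\frac{K\log r}{r}\Big),\qquad (3e)^{-(r+1)}\le1-\bar\rho_r(K)\le2r\,e^{-r/(8K)}.$$

For fixed $K$, the unavoidable loss is therefore $e^{-\Theta(r)}$ when the agents may evaluate every subset of the played action.

For coverage functions with unrestricted queries, a ratio near $1$ can also be derived from the Möbius inversion in [10]. Theorem 3 needs only a finite order and feasible queries. Its ratios cannot be achieved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since MAX 3-SAT is a coverage problem with $K=2$ and is NP-hard to approximate beyond $7/8$ [15].

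## V. Runtime Analysis

Let $\tau_f$ be the time for one evaluation, and let $\tau_{\rm com}$ be the time per step for broadcasting and relaying actions. As is customary in semidefinite rounding, we treat projections and Gaussian samples as exact.

**Proposition 1 (Computation and Communication).** Each agent makes at most $2^k$ evaluations per window and sends the same kind of messages as in DOG.

*Proof.* Only line 5 evaluates $f_t$, on $2^{|U|}$ subsets of the played action. Only line 4 communicates. ∎

**Theorem 4 (Convergence Time).** With a $\rho$-certificate of degree $k$, COG achieves $\operatorname{Reg}^\rho_T\le\epsilon T$ using evaluation and communication time

$$O\big[(2^k\tau_f+\tau_{\rm com})\,4^k(nK)^{3k}(d+1/\epsilon)/\epsilon^2\big].$$

*Proof.* In Lemma 1 of Appendix A, take $w=d+\lceil3/\epsilon\rceil$ and $T=\lceil36\cdot4^kN^3w/\epsilon^2\rceil$. Each of the three terms is at most $\epsilon T/3$. Then apply Proposition 1. ∎

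**Remark 1 (Trade-off).** DOG has a better convergence bound and also applies to disconnected networks. COG has the better limiting ratio at worst-case curvature. The certificates for Theorems 2 and 3 may require exponentially many arithmetic operations, whereas that of Theorem 1 does not.

## VI. Conclusion

For every fixed number of actions, 2nd-order submodularity lets the agents exceed the value-oracle threshold of submodular maximization, in polynomial time and from delayed feedback. With polynomially many evaluations, the best possible gain is $\Theta(1/K)$, and the loss vanishes as the order grows.

**Future work.** We have not determined $\rho_2(K)$ exactly, or whether a gain of order $1/K$ is achievable in polynomial time.

## Appendix A. Preliminary Results

**Lemma 1.** With a $\rho$-certificate of degree $k$, where $\rho\le1$, COG satisfies

$$\operatorname{Reg}^\rho_T\le2^{k+1}N^{3/2}\sqrt{wT}+T/w+w.$$

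*Proof.* For $t$ in window $j$, let $G^t$ be the extension of $f_t$, and let $C_t$ be its affine function at the state $M_j$. Given $M_j$, (2) yields

$$\rho f_t(O)-\mathbb E\,G^t(X_{M_j})\le\langle\nabla C_t,M^O-M_j\rangle.$$

By (1), the conditional mean of $\hat g_j$ is the average of $\nabla C_t$ over the window. Also, $\|\hat g_j\|\le2^kN$, and $\mathcal M$ has diameter at most $\sqrt N$.

Projected gradient ascent has regret at most $\mathrm{diam}^2/(2\eta)+\frac\eta2\sum_j\|\hat g_j\|^2$ [16]. This is at most $2^kN^{3/2}\sqrt{T/w}$ for each of the two learners, and we multiply it by $w$. Completing a sample to a joint action does not lower its value. Each step $t_j$ costs at most $1$, and an incomplete last window costs at most $w$. ∎

From now on, $f$ is 2nd-order submodular. Write $H_{ab}\triangleq-G_{ab}$, which is zero when $a$ and $b$ belong to the same agent. By (1), **$G_a$ and $H_{ab}$ are nonnegative and non-increasing on $\mathcal X$.**

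For a state $M$, write $m_a=M_{\{a\}}$ and $P_{ab}=M_{\{a,b\}}$. Set $P_{aa}=m_a$, and set $P_{ab}=0$ for distinct actions of one agent. Sums over $a,b$ range over ordered pairs. For fixed $x\in\mathcal X$, define the affine function

$$\Phi_x(M)\triangleq G(x)+\sum_am_a(1-x_a)G_a(x).$$

**Lemma 2.** For $x\le x'$ in $\mathcal X$ and every joint action $O$,

$$f(O)\le\Phi_x(M^O)-\sum_{a,b\in O}(x'_a-x_a)(1-x'_b)H_{ab}(x')\le\Phi_x(M^O).$$

*Proof.* Let $R\sim x$. Monotonicity and submodularity give $f(O)\le f(R)+\sum_{a\in O}\mathbf 1[a\notin R]\,\Delta_af(R_{-\{a\}})$. Taking expectations gives $f(O)\le\Phi_x(M^O)$ for every $x\in\mathcal X$.

For $a\in O$, we have $\partial\Phi_x(M^O)/\partial x_a=-\sum_{b\in O}(1-x_b)H_{ab}(x)$. On the box $[x,x']$, this is at most $-\sum_{b\in O}(1-x'_b)H_{ab}(x')$. Raise the coordinates in $O$ from $x$ to $x'$, and apply the first bound at the resulting point. ∎

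We also use two facts behind measured continuous greedy [6]. First, if a path in $\mathcal X$ solves $\dot x_a=z_a(1-x_a)$, then

$$e^s\Phi_{x(s)}(M)=\frac d{ds}\big[e^sG(x(s))\big]-e^s\sum_a(z_a-m_a)(1-x_a)G_a(x(s)).\tag{3}$$

Second, let $L\triangleq-K\ln(1-1/K)\in(1,\ln4]$. Then $\int_0^Le^{s-L}ds=\alpha_K$, and $e^{s-L}\in[\frac14,1]$ on $[0,L]$. The function $u\mapsto e^{-Lu}$ has second derivative at least $\frac14$ on $[0,1]$. If $\sum_{a\in\mathcal V_i}m_a=1$, expanding it at $1/K$ gives

$$\sum_{a\in\mathcal V_i}(1-e^{-Lm_a})\le1-\frac18\sum_{a\in\mathcal V_i}(m_a-1/K)^2.\tag{4}$$

In each construction below, the points of $\mathcal X$ are built from the current state and then held fixed. The functions $\Phi_x$, $\Pi$, $C_1$, and $C_2$ are thus affine in their argument.

## Appendix B. Proof of Theorem 1

Let $\mathcal M$ consist of the degree-2 states with $\sum_{a\in\mathcal V_i}m_a=1$ for all $i$ and $\Sigma\triangleq P-mm^\top\succeq0$. By the Schur complement, this is a semidefinite constraint. Fix $M\in\mathcal M$.

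**Step 1: The greedy path.** Call an agent *balanced* if all its actions have $m_a\in[\frac1{2K},\frac3{2K}]$. Let $\mathcal B$ be the set of actions of balanced agents. With $\mu=1/(50K^2)$, define

$$z_a=\begin{cases}m_a,&a\in\mathcal B,\\(1+\mu)m_a,&a\notin\mathcal B,\end{cases}\qquad x_a(s)=1-e^{-sz_a},\qquad g(s)=G(x(s)).$$

For an unbalanced agent, (4) leaves slack at least $1/(32K^2)\ge L\mu$. Hence $x(s)\in\mathcal X$ for $s\le L$. For $a\in\mathcal B$, we have $z_a\le\frac34$, and so

$$1-x_a(s)\ge\tfrac12,\qquad\dot x_a(s)\ge\tfrac1{4K}\qquad(a\in\mathcal B,\ s\le\tfrac34).\tag{5}$$

Split $\dot g=J+I$, where $J=\sum_{a\in\mathcal B}\dot x_aG_a$ and $I=\sum_{a\notin\mathcal B}\dot x_aG_a$. Both are nonnegative and non-increasing. Put $x^-=x(\frac14)$, $x^+=x(\frac34)$, $I_+=I(\frac34)$, and

$$Q_\pm=\sum_{a,b\in\mathcal B}m_am_bH_{ab}(x^\pm),\qquad\Pi(M)=\sum_{a,b\in\mathcal B}P_{ab}H_{ab}(x^-).$$

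By (5), $-\ddot g\ge Q_-/4$ on $[0,\frac14]$. Since $\dot g(\frac14)\ge0$ and $g(0)=0$, integrating twice gives

$$Q_-\le128\,g(\tfrac14)\le128\,g(L).\tag{6}$$

**Step 2: The path beats $\alpha_K$ unless $I_+$ or $Q_+$ is large.** Let $W=\sum_{a\in\mathcal B,\,b\notin\mathcal B}\dot x_a\dot x_bH_{ab}$. Using $\ddot x_a=-z_a\dot x_a$, we obtain on $[\frac34,L]$

$$-\dot J\le\tfrac34J+Q_++W,\qquad-\dot I\ge W.$$

Therefore $\dot J-\dot I+\frac34\dot g\ge-Q_+$. Put $h(s)=g(s)-g(\frac34)$ and integrate from $\frac34$ to $s$. Since $L-\frac34<1$,

$$\dot h+\tfrac34h\ \ge\ J-I+\tfrac34h\ \ge\ \dot g(\tfrac34)-2I_+-Q_+.$$

With $\omega=\int_0^{L-3/4}e^{-3u/4}du<1$, it follows that $h(L)\ge\omega\,[\dot g(\frac34)-2I_+-Q_+]$. Define

$$C_2=\omega\,\Phi_{x^+}+(1-\omega)\int_0^{3/4}e^{s-3/4}\,\Phi_{x(s)}\,ds.$$

Its total weight is $1-(1-\omega)e^{-3/4}$. This would equal $\alpha_K$ if $\omega$ were replaced by $\int_0^{L-3/4}e^{-u}du$. The weight is thus at least $\alpha_K+c_0$, where

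$$c_0\triangleq e^{-3/4}\int_0^{1/4}\big(e^{-3u/4}-e^{-u}\big)du\in(0,1).$$

Since $z\ge m$, Lemma 2 and (3) give

$$C_2(M^O)\ge(\alpha_K+c_0)f(O),\qquad C_2(M)\le g(\tfrac34)+\omega\dot g(\tfrac34)\le g(L)+2I_++Q_+.\tag{7}$$

**Step 3: A correlated perturbation.** We use truncated Gaussians, in the spirit of [17]. Fix an absolute constant $\ell\ge2$ such that

$$\delta\triangleq936/(\ell^2-1)^2\le c_0/16384,$$

and put $\lambda=1/(128\ell K)$.

Let $\chi:[0,\infty)\to[0,1]$ be a $C^2$ piecewise polynomial that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and has $|\chi'|\le2$. Define $\psi(v)=\chi(\|v\|/\ell)\,v$ on $\mathbb R^K$. Then $\psi$ is odd and $\|\psi\|\le2\ell$. Its Jacobian has norm at most $5$, and is the identity when $\|v\|\le\ell$.

Draw $\xi\sim\mathcal N(0,\Sigma)$. Each diagonal block $\Sigma_{ii}$ annihilates the all-ones vector, so the entries of each block $\xi_i$ sum to zero. Let $\zeta_i=\psi(\xi_i)$ for balanced agents and $\zeta_i=0$ otherwise. Define

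$$y_a(s)=x_a(s)+\lambda e^{(L-s)z_a}\zeta_a,\qquad s\in[\tfrac12,L].$$

For $a\in\mathcal B$, put $\nu_a=e^{(L-1/2)z_a}\in[1,4]$. Then $|\lambda\nu_a\zeta_a|\le1/(16K)$, so (5) gives

$$x^-\le y(\tfrac12)\le x^+\quad\text{for every value of }\xi.\tag{8}$$

The path $y$ solves $\dot y_a=z_a(1-y_a)$, so it is non-decreasing. The block sums of $y(L)$ equal those of $x(L)$. Hence $y$ stays in $\mathcal X$.

**Step 4: The gain from the perturbation.** We claim that

$$\mathbb E\,G(y(\tfrac12))-g(\tfrac12)\ \ge\ \tfrac{\lambda^2}2Q_+-8\lambda^2\big(\Pi(M)+\delta Q_-\big).\tag{9}$$

Write $G(y(\frac12))=\Psi(\xi)$. Let $\xi'$ be independent of $\xi$, with independent blocks $\xi'_i\sim\mathcal N(0,\Sigma_{ii})$, and let $\Sigma'$ be its covariance. Since $G$ is affine in each block and $\psi$ is odd, $\mathbb E\Psi(\xi')=g(\frac12)$.

The function $\Psi$ is $C^2$ with bounded derivatives. With $\xi^\theta=\sqrt\theta\,\xi+\sqrt{1-\theta}\,\xi'$, the Gaussian interpolation formula [18] states that

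$$\mathbb E\Psi(\xi)-\mathbb E\Psi(\xi')=\frac12\int_0^1\mathbb E\big\langle\Sigma-\Sigma',\nabla^2\Psi(\xi^\theta)\big\rangle\,d\theta.$$

Only pairs of distinct balanced agents $i,j$ contribute. Let $D_i$ be the Jacobian of $\psi$ at $\xi_i^\theta$. For $a\in\mathcal V_i$ and $b\in\mathcal V_j$, put $E_{ab}=(D_i\Sigma_{ij}D_j^\top-\Sigma_{ij})_{ab}$, and set $E_{ab}=0$ within an agent. By the chain rule, the right-hand side equals

$$\frac{\lambda^2}2\int_0^1\mathbb E\sum_{a,b\in\mathcal B}\nu_a\nu_b\,H_{ab}(y^\theta)\,\big(m_am_b-P_{ab}-E_{ab}\big)\,d\theta,\tag{10}$$

where $y^\theta$ is $y(\frac12)$ computed from $\xi^\theta$.

For a balanced agent, $\|\Sigma_{ii}\|\le\frac3{2K}$ and $\operatorname{tr}\Sigma_{ii}\le1$. The block $\xi_i^\theta$ has covariance $\Sigma_{ii}$, so $\|\xi_i^\theta\|^2$ has mean at most $1$ and variance $2\operatorname{tr}\Sigma_{ii}^2\le3/K$. By Chebyshev's inequality,

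$$\Pr[\|\xi_i^\theta\|>\ell]\le\frac3{K(\ell^2-1)^2}.$$

Since $\Sigma\succeq0$, we also have $\|\Sigma_{ij}\|\le\frac3{2K}$. Now $|E_{ab}|\le26\|\Sigma_{ij}\|$, and $E_{ab}=0$ unless one of the two blocks has norm above $\ell$. Thus

$$\mathbb E|E_{ab}|\le\frac{234}{K^2(\ell^2-1)^2}\le\delta\,m_am_b.$$

By (8) and 2nd-order submodularity,

$$H_{ab}(x^+)\le\nu_a\nu_bH_{ab}(y^\theta)\le16H_{ab}(x^-).$$

In (10), apply the lower bound to the term $m_am_b$, and the upper bound to $P_{ab}\ge0$ and $|E_{ab}|$. This proves (9).

**Step 5: The certificate.** Define

$$C_1=\int_0^{1/2}e^{s-L}\Phi_{x(s)}\,ds+\mathbb E\int_{1/2}^Le^{s-L}\Phi_{y(s)}\,ds-\frac{\Pi}{2048K}.$$

For $s\le\frac18$, Lemma 2 with $x'=x^-$ and (5) give $\Phi_{x(s)}(M^O)\ge f(O)+\Pi(M^O)/(64K)$. These values of $s$ have total weight at least $1/32$. Hence $C_1(M^O)\ge\alpha_Kf(O)$.

Along $x$, the last sum in (3) equals $\frac\mu{1+\mu}I$, which is at least $\frac\mu2I_+$ for $s\le\frac12$. Along $y$, it is nonnegative. Therefore

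$$C_1(M)\le\mathbb E\,G(y(L))-e^{1/2-L}\big[\mathbb E\,G(y(\tfrac12))-g(\tfrac12)\big]-\frac\mu{16}I_+-\frac{\Pi(M)}{2048K}.$$

Put $p=\lambda^2/8$. Our constants satisfy $8\lambda^2\le\frac1{2048K}$, $2p\le\frac\mu{16}$, and $1024\lambda^2\delta\le pc_0/2$. Substituting (9) and (6) gives

$$C_1(M)\le\mathbb E\,G(y(L))-p\,(2I_++Q_+)+\tfrac{pc_0}2\,g(L).\tag{11}$$

Let $Z=1+p(1+c_0/2)\le2$ and $C=(C_1+pC_2)/Z$. Let $X_M$ be $y(L)$ with probability $1/Z$, and $x(L)$ otherwise. The terms $2I_++Q_+$ in (7) and (11) cancel, so $C(M)\le\mathbb E\,G(X_M)$. Moreover,

$$C(M^O)\ge\frac{\alpha_K+p(\alpha_K+c_0)}Z\,f(O)\ge\Big(\alpha_K+\frac{pc_0}4\Big)f(O),$$

and $pc_0/4=c/K^2$ for an absolute constant $c>0$.

The coefficient of $m_a$ in $C$ is a mixture of terms $(1-x_a)G_a(x)$ over the two paths, with total weight at most $1$. The coefficient of $M_{\{a,b\}}$ is $G_{ab}(x^-)/(1024KZ)$. Both have the form required by Definition 3. All sampling takes polynomial time, and the projection is a semidefinite program of polynomial size. Lemma 1 completes the proof. ∎

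## Appendix C. Proof of Theorem 2

**Lower bound.** Let $\mathcal M$ be the convex hull of the vectors $M^O$, with $k=2$. Given $M$, let $A$ be a random joint action with $\mathbb EM^A=M$. Put

$$x_a(s)=1-e^{-sm_a},\qquad x'=x(\tfrac1{10})+\tfrac1{10K}\mathbf 1,\qquad\Pi(M)=\sum_{a,b}P_{ab}H_{ab}(x').$$

By (4), $x(L)\in\mathcal X$. Each block of $x'$ sums to at most $\frac15$, so $x'+\frac45\mathbf 1_A\in\mathcal X$. Define

$$C_1=\int_0^Le^{s-L}\Phi_{x(s)}\,ds-\frac\Pi{500K},\qquad C_2(M)=\frac45\Big(G(x')+\sum_am_aG_a(x')\Big).$$

For $s\le\frac1{10}$, Lemma 2 gives $\Phi_{x(s)}(M^O)\ge f(O)+\frac2{25K}\Pi(M^O)$. These values of $s$ have weight at least $\frac1{40}$. Thus $C_1(M^O)\ge\alpha_Kf(O)$. Lemma 2 also gives $C_2(M^O)\ge\frac45f(O)$.

By (3), $C_1(M)=G(x(L))-\Pi(M)/(500K)$. Since $H$ is non-increasing, Taylor's theorem at $x'$ gives

$$C_2(M)\le\mathbb E\,G(x'+\tfrac45\mathbf 1_A)+\tfrac8{25}\Pi(M).$$

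Let $p=1/(160K)$ and $C=(C_1+pC_2)/(1+p)$, so that the terms in $\Pi(M)$ cancel. Let $X_M$ be $x(L)$ with probability $1/(1+p)$, and $x'+\frac45\mathbf 1_A$ otherwise. The coefficients have the required form, as in Appendix B. Since $\alpha_K\le\frac34$, the ratio of this certificate is

$$\frac{\alpha_K+\frac45p}{1+p}\ge\alpha_K+\frac1{20(160K+1)}\ge\alpha_K+\frac1{3300K}.$$

It is attainable by Theorem 4.

**Upper bound.** We hide a random joint action, in the style of [7].

**Lemma 3.** Let $u>0$ and $\theta\in(1/K,1)$. Let $h:[0,1]\to[0,1]$ equal $e^{-uy}$ for $y\le\theta$. Suppose that $(-1)^j$ times every $j$th forward difference of $h$ is nonnegative, for all $j\le r+1$. Then

$$\bar\rho_r(K)\le\frac{1-e^{-u}}{1-h(1)}.$$

*Proof.* For a uniformly random joint action $O$, let every $f_t$ equal

$$f^O(S)=1-e^{-u|S\setminus O|/n}\,h(|S\cap O|/n).$$

Mixed differences of the product factorize, so $f^O$ is $r$th-order submodular. It agrees with $f^0(S)=1-e^{-u|S|/n}$ whenever $|S\cap O|\le\theta n$.

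Run the algorithm on $f^0$. Its actions are independent of $O$. By Hoeffding's inequality, they all satisfy $|A_t\cap O|\le\theta n$, except with probability at most $Te^{-2(\theta-1/K)^2n}$. When they do, the run on $f^O$ is identical. For polynomial $T$, the expected average reward is thus at most $1-e^{-u}+o(1)$, whereas $f^O(O)=1-h(1)$. ∎

For $r=2$, take $u=1/(1-\theta)$, and continue $e^{-uy}$ beyond $\theta$ along its tangent line. Then $h(1)=0$, $h$ is non-increasing, and $h'$ is Lipschitz. Also, $h''$ is nonnegative and non-increasing, so Lemma 3 applies. Letting $\theta\downarrow1/K$ gives

$$\bar\rho_2(K)\le1-e^{-K/(K-1)}\le1-\frac1e+\frac1{e(K-1)}\le\alpha_K+\frac1K.\qquad∎$$

## Appendix D. Proof of Theorem 3

We estimate the value of every joint action by extrapolating from a single point. For $q\in(0,1)$ and $k\ge1$, define

$$\Lambda\phi\triangleq\sum_{j<k}\Pr[\mathrm{Bin}(k,q)>j]\ \frac{\phi^{(j)}(q)}{j!}(1-q)^j.$$

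This binomial smoothing is due to Efron and Thisted [19]; see also [20] and the related extrapolation in [21]. We need an error bound when only finitely many derivatives have known signs.

**Lemma 4.** Let $r\ge4k$. Let $\phi$ be a polynomial with $\phi(0)\ge0$ and $(-1)^{j+1}\phi^{(j)}\ge0$ on $[0,1]$ for $1\le j\le r+1$. Then

$$|\Lambda\phi-\phi(1)|\le\beta\,\phi(1),\qquad\beta\triangleq3k\,e^{-kq/2}.$$

*Proof.* Taylor's formula at $1$ gives

$$\phi(p)=\phi(1)-\sum_{j=1}^rc_j(1-p)^j-\int_0^1(1-p/b)_+^r\,c(b)\,db,$$

where $c_j=|\phi^{(j)}(1)|/j!$ and $c(b)=b^r|\phi^{(r+1)}(b)|/r!$. Setting $p=0$ shows that these weights total at most $\phi(1)$. Also, $\Lambda1=1-(1-q)^k$. It therefore suffices to bound $|\Lambda|$ by $2ke^{-kq/2}$ on each $(1-p)^j$ and each $(1-p/b)_+^r$.

Define

$$v(p)=\frac{1-q}{1-q/p},\qquad Y(p)=\frac q{p-q}\sum_{l<k}v(p)^l=\frac{1-v(p)^k}{p-1}.$$

The only pole of $Y$ is $q$. The residue of $Y(p)(p-q)^j$ there is

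$$(1-q)^j\sum_{l<k}\binom lj q^{j+1}(1-q)^{l-j}=(1-q)^j\Pr[\mathrm{Bin}(k,q)>j].$$

Hence $\Lambda\varphi=\frac1{2\pi i}\oint Y\varphi\,dp$ for every polynomial $\varphi$ and every circle enclosing $q$.

For $\varphi=(1-p)^j$ with $j\ge1$, use the circle $|p-1|=1$. On it, $\operatorname{Re}(1/p)=\frac12$ for $p\ne0$, so $|v|\le\frac{1-q}{1-q/2}\le e^{-q/2}$. Since $\varphi/(p-1)$ integrates to zero, $|\Lambda\varphi|\le e^{-kq/2}$.

For $(1-p/b)_+^r$ with $b\le q$, all derivatives used by $\Lambda$ vanish. For $b>q$, they equal those of $\varphi=(1-p/b)^r$. Put $\theta=q/b\in[q,1)$, and use the circle $|p-b|=b-q/2$. On it,

$$|\varphi|\le e^{-r\theta/2}\le e^{-2k\theta},\qquad|p-q|\ge q/2.$$

The map $p\mapsto1-q/p$ sends this circle to the circle with real diameter $[-1,\,1-\frac{\theta}{2-\theta/2}]$. So $|1-q/p|\ge1-\frac23\theta\ge3^{-\theta}$, and $|Y|\le2k\,3^{k\theta}$. The radius is less than $1$, and therefore

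$$|\Lambda\varphi|\le2k\,(3e^{-2})^{k\theta}\le2k\,e^{-kq/2}.\qquad∎$$

Set $k=\lfloor r/4\rfloor$.

**Lower bound on $\rho_r(K)$.** We may assume that $k\ge3$ and that $\sigma\triangleq4\ln k/k<1/K$, since the claim is otherwise trivial. Put $u=1-(K-1)\sigma$ and $q=\sigma/u\in[\sigma,1)$. Then $\beta\le3/k$.

For a joint action $O$, the polynomial $\phi_O(p)=G(\sigma\mathbf 1_{\mathcal V\setminus O}+up\,\mathbf 1_O)$ satisfies the hypotheses of Lemma 4. By monotonicity and concavity along $\mathbf 1_O$, we have $\phi_O(1)\ge G(u\mathbf 1_O)\ge uf(O)$. Moreover,

$$\frac{\phi_O^{(j)}(q)}{j!}=u^j\sum_{U\subseteq O,\ |U|=j}G_U(\sigma\mathbf 1).$$

Thus $\Lambda\phi_O/(1+\beta)=C(M^O)$ for an affine function $C$ of the form in Definition 3, and

$$\frac{1-\beta}{1+\beta}\,u\,f(O)\le C(M^O)\le\phi_O(1).$$

Let $\mathcal M$ be the convex hull of the vectors $M^O$. Take $X_M=\sigma\mathbf 1_{\mathcal V\setminus A}+u\mathbf 1_A$, where $\mathbb EM^A=M$. Then $C(M)=\mathbb E\,C(M^A)\le\mathbb E\,G(X_M)$. This is a certificate with ratio at least $1-K\sigma-6/k=1-O(K\log r/r)$.

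**Lower bound on $\bar\rho_r(K)$.** The claim is trivial for $r<4$. Otherwise, take $q=1/K$ and $\phi_O(p)=G(p\mathbf 1_O)$, so that $\phi_O(1)=f(O)$. For a uniformly random joint action $A$, define

$$\tilde\phi_O(p)=G(Kp\,\mathbf 1_{A\cap O}).$$

This polynomial is determined by the values of $f$ on subsets of $A$. Since $G$ is affine in each block, $\mathbb E\tilde\phi_O=\phi_O$.

Expand $\tilde\phi_O(0)=0$ around $q$ to order $r$. The remainder and all nonconstant terms are nonpositive, so

$$\sum_{j=1}^r\frac{|\tilde\phi_O^{(j)}(q)|}{j!}\,q^j\le\tilde\phi_O(q)\le1.$$

Hence $\Lambda\tilde\phi_O$ is an unbiased estimate of $\Lambda\phi_O$, with absolute value at most $1+K^k$.

Use the windows of Algorithm 1, and play a uniformly random $A$ at each step $t_j$. Replace the two learners by exponential weights over the $K^n$ joint actions, with gains $\Lambda\tilde\phi_O$. At the other steps, sample from the current weights.

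Over at most $T/w$ rounds with these bounded gains, exponential weights has regret $O(K^k\sqrt{(T/w)\,n\ln K})$ [22]. By Lemma 4 and the argument of Lemma 1, the regret at ratio $\frac{1-\beta}{1+\beta}$ is at most

$$O\big(K^k\sqrt{wTn\ln K}\big)+T/w+w.$$

With $w=d+\lceil3/\epsilon\rceil$, this is at most $\epsilon T$ for some $T$ polynomial in $n$. Therefore $1-\bar\rho_r(K)\le2\beta\le2r\,e^{-r/(8K)}$.

**Upper bound on $\bar\rho_r(K)$.** In Lemma 3, take $u=r+1$, $\theta=\frac23$, and

$$h(y)=e^{-uy}-e^{-u}\big(y-\tfrac23\big)_+^{u}.$$

The derivative $h^{(r)}$ is Lipschitz. For $0\le j\le u$, the $j$th derivative of the second term has absolute value at most $u^je^{-u}\le u^je^{-uy}$ almost everywhere. So $h$ has the required signs. Since $h(1)=e^{-u}-(3e)^{-u}$,

$$\bar\rho_r(K)\le\frac{1-e^{-u}}{1-e^{-u}+(3e)^{-u}}\le1-(3e)^{-(r+1)}.\qquad∎$$
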